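# On the randomized complexity of Ekeland's variational principle in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the evaluations needed to locate, within distance $2^{-m}$, an Ekeland point of a 1-Lipschitz function on the Euclidean space $R^n$, starting from an approximate minimizer. For fixed $n$ and a fixed perturbation slope $\varepsilon<1/8$, the optimal number for randomized algorithms is $m^{n/4+O(1)}$. More precisely, $O(m^{(n+9)/4}\log m)$ evaluations suffice, and for $n\ge7$ the order $m^{(n-6)/4}$ is necessary up to logarithmic factors. The same bounds hold for Pareto minima of Lipschitz compact-valued mappings, when the ordering cone is closed, the perturbation direction is interior to it, and the constant in the descent inequality is halved.

*Keywords:* Ekeland's variational principle; Evaluation complexity; Randomized algorithms; Pareto minima; Set-valued mappings

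## 1. Introduction

Ekeland's variational principle [8] (EVP) replaces an approximate minimizer of a function by an exact minimizer of a small Lipschitz perturbation. Its versions for Pareto minima were developed by Göpfert et al. [10], Bao and Mordukhovich [2] and others. Khanh and Quy [12] proved them for set-valued mappings, with generalized distances and very weak semicontinuity assumptions.

These theorems do not say how hard it is to find the point they provide. Each step of the usual construction, for instance the choice (3.1) in [12], is itself a global optimization problem. Minimizing a Lipschitz function on a ball of $R^n$ to accuracy $2^{-m}$ takes on the order of $2^{mn}$ evaluations (Nemirovski and Yudin [16]). We ask how much of this cost is saved by accepting Ekeland's perturbation.

Bridges [4] gave a constructive version of the EVP. The closest complexity results concern stationary points. For smooth functions in fixed dimension, see Vavasis [17], Bubeck and Mikulincer [5] and Hollender and Zampetakis [11]. For Lipschitz functions, Kornowski and Shamir [14] showed that approaching a point with a small Clarke subgradient requires a number of evaluations exponential in $n$. In [15] they proved a randomized lower bound of order $m$ on the real line. The recent bounds of Ding and Yuan [7] and Kornowski [13] for Goldstein stationarity concern growing dimension.

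In the present paper the dimension $n$ and the slope $\varepsilon$ are fixed, and $m\to\infty$. Let $Q(n,\varepsilon,m)$ be the number of evaluations that a randomized algorithm needs to locate an Ekeland point of a normalized Lipschitz function within $2^{-m}$ (Definition 1.2). We prove that, for large $m$,

$$c\,m^{(n-6)/4}(\log m)^{-n/2}\ \le\ Q(n,\varepsilon,m)\ \le\ C\,m^{(n+9)/4}\log m. \tag{1.1}$$

The upper bound holds for all $n\ge1$ and $0<\varepsilon\le1$. The lower bound holds for $n\ge7$ and $0<\varepsilon<1/8$. Thus the exponent is $n/4$ up to an absolute additive constant, which we do not determine. Ekeland points are exponentially cheaper than approximate minimizers. Nevertheless, for $n\ge11$ and $\varepsilon<1/8$, no method can guarantee linear convergence to them.

The algorithm uses quadratic perturbations in the spirit of Borwein and Preiss [3], shaped so that their gradients mostly turn rather than grow. It combines them with the idea of Aldous [1] of sampling before searching locally, and with traps reminiscent of [5, 11]. The lower bound starts from a cone with a hidden channel, as in [14], and repeats it along a hierarchical random path. The small slope so obtained is amplified by orthogonal increments at successive scales. A related use of orthogonal increments occurs in Buczolich [6].

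Section 2 contains the algorithm and Section 3 the lower bound. In Section 4 we derive consequences for Pareto minima and for stationary points. The rest of this section fixes the model.

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball and $t_+=\max\{t,0\}$. Let $\mathcal F_n$ be the class of 1-Lipschitz functions $f:R^n\to R$ with $f(0)\le\inf f+1$. Other starting points, Lipschitz constants and initial errors reduce to these by translation and scaling.

**Definition 1.1.** A point $\bar x$ is an *$\varepsilon$-Ekeland point* of $f$ if
$$f(x)+\varepsilon|x-\bar x|>f(\bar x)\quad\text{for all }x\ne\bar x.$$

The *slope* of $f$ at $x$ is $\limsup_{y\to x}(f(x)-f(y))_+/|x-y|$. At an $\varepsilon$-Ekeland point it is at most $\varepsilon$.

An algorithm chooses each evaluation point, and finally its output, as a measurable function of the earlier answers and a random seed. Only evaluations are counted.

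**Definition 1.2.** $Q(n,\varepsilon,m)$ is the least $Q$ for which some algorithm, using at most $Q$ evaluations, has the following property. For every $f\in\mathcal F_n$, with probability at least $2/3$, its output is within $2^{-m}$ of an $\varepsilon$-Ekeland point of $f$.

**Lemma 1.1.** *Let $f\in\mathcal F_n$ and $\alpha>0$. Assume that $f(z)+\alpha|z-x|\ge f(x)-\delta$ for all $z$. Then $f$ has a $3\alpha$-Ekeland point $\bar x$ with $|\bar x-x|\le\delta/\alpha$ and $f(\bar x)\le f(x)$.*

**Proof.** Let $\bar x$ minimize the coercive function $f+2\alpha|\cdot-x|$. The triangle inequality shows that $\bar x$ is a $3\alpha$-Ekeland point. Moreover,
$$f(\bar x)+2\alpha|\bar x-x|\le f(x)\le f(\bar x)+\alpha|\bar x-x|+\delta. \qquad\square$$

## 2. Locating Ekeland Points by Quadratic Perturbations

Fix $f\in\mathcal F_n$, $0<\alpha\le1$ and $m\ge2$. Put
$$\eta=\alpha^2/m,\qquad A=8/\alpha,\qquad a_j=2^{1-j}.$$
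In this section $C$ denotes constants depending only on $n$ and $\alpha$.

To a list of points $x_1=0,x_2,\dots,x_{J+1}$ we attach quadratic functions $g_j$. Let $g_0=0$ and, for $1\le j\le J+1$,
$$v_j=\nabla g_{j-1}(x_j),\qquad G_j=\eta^{-1}I+\eta^{-2}v_jv_j^{T},\qquad \|w\|_j^2=\langle G_j^{-1}w,w\rangle,$$
$$g_j(y)=g_{j-1}(x_j)+\langle v_j,y-x_j\rangle+\frac{\|y-x_j\|_j^2}{4000a_j},\qquad E_j=\{y:\|y-x_j\|_j\le200a_j\}.$$
Write $h_j=f+g_j$ and $c_j=h_{j-1}(x_j)=h_j(x_j)$.

**Definition 2.1.** For $0\le J\le m$, the list is a *chain of length $J$* if $x_{j+1}\in E_j$ and $c_{j+1}\le c_j$ for $1\le j\le J$.

**Lemma 2.1.** *For a chain of length $J$ and $1\le j\le\min\{J+1,m\}$, the following assertions hold.*

(i) *$|\nabla g_j|\le\alpha/2$ on $E_j$. In particular, $h_j$ is 2-Lipschitz on $E_j$.*

(ii) *$g_j(y)-g_{j-1}(y)\ge\|y-x_j\|_j^2/(12000a_j)$ for all $y$. In particular, $h_j\ge h_{j-1}$.*

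(iii) *If $h_j(y)\le c_j$ and $h_{j-1}(y)\ge c_j-a_{j-1}$, then $B(y,(A+2)a_j)\subseteq E_j$.*

(iv) *$\operatorname{vol}E_j\le Ca_j^n\,m^{(n+1)/2}$.*

**Proof.** The norm dual to $\|\cdot\|_j$ is given by
$$\|w\|_{j,*}^2=|w|^2/\eta+\langle v_j,w\rangle^2/\eta^2.$$

(i) For $y\in E_j$, the vector $w=\nabla g_j(y)-v_j$ satisfies
$$\|w\|_{j,*}=\|y-x_j\|_j/(2000a_j)\le1/10.$$
Hence $|w|\le\sqrt\eta/10$ and $|\langle v_j,w\rangle|\le\eta/10$, so $|\nabla g_j(y)|^2\le|v_j|^2+\eta/4$. Since $v_1=0$, induction gives $|v_j|^2\le(j-1)\eta/4$ and $|\nabla g_j(y)|^2\le j\eta/4\le\alpha^2/4$.

(ii) The case $j=1$ is clear. For $j\ge2$ we have just seen that $|v_j-v_{j-1}|\le\sqrt\eta/10$. Therefore
$$\|w\|_{j,*}\le\|w\|_{j-1,*}+\frac{|w|}{10\sqrt\eta}\le1.1\|w\|_{j-1,*},$$
and by duality $\|w\|_{j-1}\le1.1\|w\|_j$. Expanding $g_{j-1}$ at $x_j$, we obtain
$$g_j(x_j+w)-g_{j-1}(x_j+w)=\frac{\|w\|_j^2-\frac12\|w\|_{j-1}^2}{4000a_j}\ge\frac{\|w\|_j^2}{12000a_j}.$$

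(iii) The assumptions give $g_j(y)-g_{j-1}(y)\le2a_j$. By (ii), $\|y-x_j\|_j\le155a_j$. It remains to note that $\|w\|_j\le\sqrt\eta\,|w|$ and $\sqrt\eta\,(A+2)\le10$.

(iv) This follows from $\det G_j=\eta^{-n}(1+|v_j|^2/\eta)\le m\eta^{-n}$. $\square$

Call a point $y$ *$l$-stable* if
$$f(z)+\tfrac\alpha2|z-y|\ge f(y)-2a_l\quad\text{for all }z\in B(y,Aa_l).$$

**Definition 2.2.** A *trap of level $J$* consists of a chain of length $J$ and a set $D\ni x_{J+1}$, equal to $R^n$ or to a finite union of balls. With $S=\{y\in D:h_J(y)\le c_{J+1}\}$, we require that

(T1) $h_J>c_{J+1}-a_J$ on $D$;

(T2) $B(y,Aa_J)\subseteq D$ for every $y\in S$;

(T3) every $y\in S$ is $l$-stable for $1\le l\le J$.

The point $x_1=0$ and the set $D=R^n$ form a trap of level 0. We now describe one *round* of the algorithm. It starts from a trap of level $J<m$ and uses a sample size $T$ to be chosen later.

*Sampling.* For $j=J+1,\dots,m$, draw $T$ independent uniform points of $E_j$. Let $x_{j+1}$ minimize $h_j$ among $x_j$ and the drawn points that lie in $D$. This extends the chain to length $m$, and $x_{m+1}\in S$.

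The *rank* of a point $y\in D$ is the least $l\in\{J+1,\dots,m\}$ such that
$$h_l(y)\le c_{l+1}-a_l.$$
It is $\infty$ if there is no such $l$. To *scan $p$ at level $l$* means to evaluate $f$ at all points of the grid $(a_l/(8\sqrt n))\mathbb Z^n$ in $B(p,(A+2)a_l)$. A scan costs at most $C$ evaluations, and every point of $R^n$ is within $a_l/16$ of this grid. The *known* points are $x_{m+1}$ and the points evaluated so far by scans in this round.

*Search.* Put $P=\{x_{m+1}\}$. For $l=m,m-1,\dots,J+1$ do the following.

(a) Scan every point of $P$ at level $l$.

(b) If some known point has rank $l$, replace $P$ by one such point and enlarge $P$ as follows. Scan each point of $P$ once at level $l$. Add to $P$ every point $y$ evaluated in these scans that has rank at least $l$ and satisfies $h_l(y)\le c_{l+1}-a_l/2$. Continue until all points of $P$ have been scanned.

**Proposition 2.1.** *For $J<l\le m$, put $U_l=\{y\in D\cap E_l:h_l(y)<c_{l+1}\}$.*

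(i) *The set built by step* (b) *at level $l$ has at most $1+Ca_l^{-n}\operatorname{vol}U_l$ points.*

(ii) *If step* (b) *is never executed, then $x_{m+1}$ is $l$-stable for $1\le l\le m$.*

(iii) *Otherwise the round yields a trap of level greater than $J$.*

**Proof.** For $l>J$ we have $(A+2)a_l\le Aa_J$. By (T2) and Lemma 2.1(ii), it follows inductively that $P\subseteq S$ and that all known points lie in $D$. So their ranks are defined. Furthermore, (T1), (T2) and Lemma 2.1(iii) show that, for $J<l\le m$,
$$p\in D,\quad \operatorname{rank}p\ge l,\quad h_l(p)\le c_{l+1}\quad\Longrightarrow\quad B(p,(A+2)a_l)\subseteq D\cap E_l. \tag{2.1}$$

(i) Every point $p$ added in (b) satisfies the assumptions of (2.1), and $h_l(p)\le c_{l+1}-a_l/2$. Hence $B(p,a_l/16)\subseteq U_l$. This ball contains the grid cube centred at $p$, and these cubes have disjoint interiors.

Before proving (ii) and (iii), let $i$ be the last level at which (b) is executed, with $i=m+1$ if there is none. Let $P$ be the final set. Every point known at the end of that last execution has rank at least $i$, since otherwise (b) would be executed again. For the same reason, points evaluated in (a) at a level $l<i$ have rank greater than $l$. If $i=m+1$, then $x_{m+1}$ has rank $\infty$.

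We claim that, for $J<l<i$,
$$\operatorname{dist}(y,P)\le a_l,\quad h_l(y)\le c_{l+1}\quad\Longrightarrow\quad y\text{ is }l\text{-stable}. \tag{2.2}$$
Take $p\in P$ within $a_l$ of $y$. Then (2.1) applies to $p$ at level $l$. For $z\in B(y,Aa_l)$, a grid point nearest to $z$ was evaluated in (a) at level $l$, and so has rank greater than $l$. Consequently,
$$h_l(z)\ge c_{l+1}-a_l-a_l/8\ge h_l(y)-2a_l.$$
As $y,z\in E_l$, Lemma 2.1(i) gives (2.2).

(ii) Apply (2.2) and (T3) to $y=x_{m+1}$.

(iii) Let $x'$ minimize $h_i$ on $P$, and put
$$c'=h_i(x'),\qquad D'=\bigcup_{p\in P}B(p,(A+1)a_i),\qquad S'=\{y\in D':h_i(y)\le c'\}.$$
Since $P$ contains a point of rank $i$, we have $c'\le c_{i+1}-a_i$. By (2.1), $D'\subseteq D\cap E_i$. Thus $x_1,\dots,x_i,x'$ is a chain of length $i$, and $S'\subseteq S$. We check that this chain and $D'$ form a trap.

Let $y\in D'$, and let $y'$ be a nearest point of the grid of level $i$. It was evaluated in (b), has rank at least $i$, and satisfies $|h_i(y)-h_i(y')|\le a_i/8$. Either $y'\in P$ or $h_i(y')>c_{i+1}-a_i/2$. In both cases $h_i(y')\ge c'$, which gives (T1).

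If $y\in S'$, then $h_i(y')\le c'+a_i/8\le c_{i+1}-a_i/2$, so $y'\in P$. This gives (T2).

Such a point $y$ is $i$-stable by the two properties just proved and Lemma 2.1(i). It is $l$-stable for $J<l<i$ by (2.2), and for $l\le J$ because $y\in S$. $\square$

**Theorem 2.1** (Upper bound). *Let $n\ge1$ and $0<\varepsilon\le1$. For each $m\ge2$ there is a randomized algorithm which, for every $f\in\mathcal F_n$, returns a point within $2^{-m}$ of an $\varepsilon$-Ekeland point $\bar x$ with $f(\bar x)\le f(0)$. The output is always correct. With probability at least $2/3$, the number of evaluations is at most*
$$C(n,\varepsilon)\,m^{(n+9)/4}\log m.$$

**Proof.** Take $\alpha=\varepsilon/3$. Perform rounds until case (ii) of Proposition 2.1 occurs or a trap of level $m$ is reached. This takes at most $m$ rounds. The last point $x$ of the final chain is $l$-stable for $1\le l\le m$, and $f(x)\le h_m(x)\le c_1=f(0)$. We claim that
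$$f(z)+\alpha|z-x|\ge f(x)-2a_m\quad\text{for all }z. \tag{2.3}$$
If $|z-x|\le Aa_m$, use $m$-stability. If $Aa_{l+1}<|z-x|\le Aa_l$ with $1\le l<m$, use $l$-stability and $2a_l\le\frac\alpha2|z-x|$. If $|z-x|>Aa_1=8/\alpha$, use $f(z)\ge f(x)-1$.

To estimate the cost, put
$$\theta=m^{-(n+1)/4},\qquad T=\lceil\theta^{-1}\log(3m^2)\rceil.$$
Condition on everything preceding the sampling at a level $l$. Let $\mu$ be the uniform distribution on $E_l$, and let
$$t=\inf\{s:\mu(D\cap\{h_l\le s\})\ge\theta\}.$$
If $t=\infty$, then $\mu(U_l)\le\theta$. Otherwise, with probability at least $1-(1-\theta)^T$, some sample lies in $D\cap\{h_l\le t\}$. In that case $c_{l+1}\le t$, and again $\mu(U_l)\le\theta$.

There are at most $m^2$ samplings. So, with probability at least $2/3$, we have $\mu(U_l)\le\theta$ for all of them. By Proposition 2.1(i) and Lemma 2.1(iv), the total number of evaluations is then at most
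$$Cm^2\big(T+\theta m^{(n+1)/2}\big)\le Cm^{(n+9)/4}\log m.$$
Finally, run this algorithm with $m+\lceil\log_2(4/\alpha)\rceil$ in place of $m$, and apply Lemma 1.1 to (2.3). $\square$

Stopping the algorithm when this budget is exhausted gives the upper bound in (1.1).

**Remark 2.1.** There is a deterministic variant. Replace the sample at level $j$ by all grid points of that level in $E_j$. By Lemma 2.1(iii) and induction, $h_j>c_{j+1}-a_j$ on $R^n$ for every $j$. Hence all ranks are infinite and one round suffices, with $O(m^{(n+3)/2})$ evaluations.

## 3. Functions with Hidden Ekeland Points

In this section $n\ge3$, $d=n-1$, and the constants $c,C>0$ depend only on $n$. Fix an even integer $b\ge100$ and an integer $H\ge1$. Put
$$\kappa=b^{-2},\qquad N=2^H,\qquad w_\nu=b^{\nu-H}\ \ (\nu\in\mathbb Z),\qquad \lambda=w_{-2}.$$

We first construct a random function on $R^d$ whose slope is at least $\kappa$ except at one point, which is hard to find.

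For $1\le i<N$, let $2^{\nu(i)}$ be the largest power of 2 dividing $i$, and put $i^-=i-2^{\nu(i)}$. Let $\xi_1,\dots,\xi_{N-1}$ be independent and uniform on the unit sphere of $R^d$. Define
$$z_0=0,\qquad z_i=z_{i^-}+w_{\nu(i)}\xi_i,\qquad \zeta=z_{N-1}.$$
Let $\Gamma$ be the polygonal path $z_0z_1\dots z_{N-1}$, parametrized by arc length, and let $\tau_i$ be the parameter of $z_i$. Then
$$\tau_{i+2^\nu-1}-\tau_i\le2w_{\nu-1}\quad\text{if }0\le\nu\le H\text{ and }2^\nu\mid i. \tag{3.1}$$
Indeed, this is trivial for $\nu=0$. A block of $2^{\nu+1}$ vertices consists of two blocks of $2^\nu$ vertices, joined by an edge of length at most $w_\nu+2w_{\nu-1}$. Its length is therefore at most $w_\nu+6w_{\nu-1}\le2w_\nu$.

Put $r_0=\infty$ and $r_i=5w_{\nu(i)-1}$ for $i\ge1$. Define the *funnels* $\Phi_i$ and the *cones* $\Psi_\tau$ by
$$\Phi_i(z)=-\kappa\tau_i+\kappa|z-z_i|+(1-\kappa)(|z-z_i|-r_i)_+,\qquad \Psi_\tau(z)=-\kappa\tau+|z-\Gamma(\tau)|.$$
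Let
$$u_i=\min\Big\{\min_{0\le j\le i}\Phi_j,\ \min_{0\le\tau\le\tau_i}\Psi_\tau\Big\}-\kappa,\qquad u=u_{N-1}.$$
The truncation $u_i$ depends only on $\xi_1,\dots,\xi_i$. The cones form a descending channel along $\Gamma$. The funnels lower its surroundings, so that it can be detected only from nearby.

**Lemma 3.1.** (i) *Let $0\le\nu\le H$, $2^\nu\mid i$ and $w=w_{\nu-1}$. If $|o-z_i|\le4w$ and $\tau\le\tau_i+4w$, then*
$$-\kappa\tau+|z-o|\ge\Phi_i(z)\quad\text{whenever }|z-o|\ge9\kappa w.$$

(ii) *Each $u_i$ is 1-Lipschitz and at least $-1$. It is nonpositive on the unit ball and vanishes on the unit sphere.*

(iii) *If $0<r\le|z-\zeta|$, there is $z'\in B(z,r)$ with $|z'|\le\max\{|z|,1\}$ and $u(z')\le u(z)-\kappa r$.*

**Proof.** (i) Put $x=|z-o|$. Since $r_i\ge5w$,
$$\Phi_i(z)\le-\kappa\tau_i+\kappa(4w+x)+(1-\kappa)(x-w)_+.$$
Hence $-\kappa\tau+x-\Phi_i(z)\ge-8\kappa w+(1-\kappa)\min\{x,w\}\ge0$.

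(ii) For $j\ge1$ we have
$$\Phi_j(z)\ge-\kappa\tau_j+\operatorname{dist}(z,B(z_j,r_j)). \tag{3.2}$$
By (3.1), $\Gamma$ has length at most $2/b$. Both $\Gamma$ and the balls in (3.2) lie in $B(0,4/b)$. So (i), with $i=0$ and $\nu=H$, shows that on the unit sphere the minimum is attained by $\Phi_0=\kappa|\cdot|$. The other assertions are immediate.

(iii) Take a funnel or cone attaining the minimum at $z$. Walk from $z$ straight to its centre, and then along $\Gamma$ to $\zeta$. On the first leg the chosen function decreases at rate at least $\kappa$. On the second leg, use $\Psi_\tau(\Gamma(\tau))=-\kappa\tau$. The walk has length at least $r$, and we let $z'$ be the point reached after length $r$. $\square$

**Proposition 3.1.** *Fix $0\le i\le N-2$, the vectors $\xi_1,\dots,\xi_i$ and a point $z\in R^d$. With conditional probability at least $1-CHb^{1-d}$,*
$$u=u_{i+1}\ \text{ on }B(z,\lambda)\qquad\text{and}\qquad|z-\zeta|>\lambda.$$

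**Proof.** Put $j_1=i+1$ and $j_{s+1}=j_s+2^{\nu(j_s)}$, stopping when $N$ is reached. The numbers $\nu(j_s)$ increase strictly. Hence the blocks $I_s=\{j_s,\dots,j_{s+1}-1\}$ partition $\{i+1,\dots,N-1\}$ into at most $H$ parts, and $j_s^-\le i$ for each of them.

Consider the following events, in which $j=j_s$:

- $\mathcal A_s$: $\ |z-z_j|\le20w_{\nu(j)-1}$;
- $\mathcal B_s$: $\ z\ne z_{j-1}$ and $\big|\xi_j-\frac{z-z_{j-1}}{|z-z_{j-1}|}\big|\le42/b$.

Given $\xi_1,\dots,\xi_{j-1}$, each event confines $\xi_j$ to a ball of radius at most $42/b$. Its probability is thus at most $Cb^{1-d}$. Assume that none of these events occurs.

*Functions belonging to a block.* Let $j=j_s$ and $\nu=\nu(j)$. The part of $\Gamma$ through the vertices indexed by $I_s$ lies in $B(z_j,7w_{\nu-1})$. So do the balls $B(z_{j'},r_{j'})$ with $j'\in I_s$. All points of $B(z_j,7w_{\nu-1})$ are within $4w_\nu$ of $z_{j^-}$, and their distance from $B(z,\lambda)$ exceeds $9\kappa w_\nu$. By (3.1), the corresponding parameters are at most $\tau_{j^-}+2w_\nu$.

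Apply Lemma 3.1(i) to the index $j^-$ and the exponent $\nu+1$, and use (3.2). It follows that all funnels and cones of the block are at least $\Phi_{j^-}$ on $B(z,\lambda)$. Recall that $j^-\le i$.

*Edges between blocks.* Let $j=j_s$ with $s\ge2$, and put $o=z_{j-1}$ and $\varrho=|z-o|$. Since $j-1\in I_{s-1}$ and $\mathcal A_{s-1}$ fails, $\varrho\ge18w_{-1}=18b\lambda$.

Let $\Gamma(\tau)$ lie on the edge from $o$ to $z_j$, at distance $x$ from $o$. Take the least $l\ge0$ with $x\le2w_{l-1}$. Then $l\le\nu(j)+1\le H$ and $w_{l-2}\le\max\{x,\lambda\}$. Let $p$ be the largest multiple of $2^l$ not exceeding $j-1$. By (3.1),
$$|\Gamma(\tau)-z_p|\le\tau-\tau_p\le4w_{l-1}.$$
Suppose that $\Psi_\tau<\Phi_p$ somewhere on $B(z,\lambda)$. Lemma 3.1(i) then gives
$$|z-\Gamma(\tau)|\le\lambda+9w_{l-2}/b\le2\lambda+9x/b.$$
Consequently $x\le2\varrho$ and $|z-\Gamma(\tau)|\le19\varrho/b$. So the unit direction of the edge is within $38/b$ of $(z-o)/\varrho$. It is also within $4/b$ of $\xi_j$, because
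$$z_j-o=w_{\nu(j)}\xi_j+(z_{j^-}-o),\qquad |z_{j^-}-o|\le2w_{\nu(j)}/b.$$
Thus $\mathcal B_s$ occurs, a contradiction.

We have shown that, on $B(z,\lambda)$, every cone with $\tau>\tau_{i+1}$ lies above some funnel, and every funnel lies above one of index at most $i$. Hence $u=u_{i+1}$ there. Finally, $\zeta$ is a vertex of the last block, so $|z-\zeta|\ge18w_{-1}>\lambda$. $\square$

To amplify the slope $\kappa$, we shall place copies of $u$ across thin tubes that follow directions of descent. The next lemma keeps these tubes apart.

**Lemma 3.2.** *Let $0<\Delta<\ell$ and $\rho=c\Delta(\Delta/\ell)^{2n}$, where $c\le1/10$ is sufficiently small. There is a locally finite family of oriented segments $[p,p']$ in $R^n$ such that*

(i) *their lengths are at most $\ell+\Delta$ and their mutual distances are at least $10\rho$;*

(ii) *whenever $2\Delta\le|y-y'|\le\ell$, some member satisfies $|p-y|\le\Delta$ and $|p'-y'|\le\Delta$.*

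**Proof.** Take a cubic grid with covering radius $\Delta/2$. Enumerate the oriented segments of length at most $\ell+\Delta$ joining two distinct grid points. We translate them in turn by vectors of $B(0,\Delta/2)$, which ensures (ii).

At each step at most $C(\ell/\Delta)^{2n}$ earlier segments can interfere. The translations forbidden by one of them lie within $10\rho$ of an affine subspace of dimension at most 2. As $n\ge3$, they fill a fraction at most $C\rho/\Delta$ of the ball. For small $c$, an admissible translation remains. $\square$

Put
$$M=b^4/2,\qquad s_j=\kappa\sqrt{j/2},\qquad L_j=3+j/M\qquad(1\le j\le M),$$
so that $s_M=1/2$ and $L_M=4$. Starting from $\rho_0=1$, define
$$\ell_j=\frac{\lambda\rho_{j-1}}{20M},\qquad \Delta_j=\frac{\kappa^2\ell_j}{50}.$$
Let the number $\rho_j$ and the family $\mathcal S_j$ be given by Lemma 3.2 for $\ell_j$ and $\Delta_j$. These objects are not random.

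Attach an independent copy $u^\sigma$ of $u$, with end point $\zeta^\sigma$, to every segment $\sigma$ of each family $\mathcal S_j$, $1\le j<M$. With one more independent copy $u^0$, with end point $\zeta^0$, define
$$f_1(t,z)=u^0(z),\qquad (t,z)\in R\times R^d.$$

Suppose that $j<M$ and that $f_j$ is defined and $L_j$-Lipschitz. Write $\ell,\Delta,\rho$ for $\ell_j,\Delta_j,\rho_j$, and put $s=s_j-\kappa^2/2>0$. Call $\sigma=[p,p']\in\mathcal S_j$ *selected* if
$$f_j(p')\le f_j(p)-s_j\ell+8\Delta. \tag{3.3}$$
Its length $|\sigma|$ is then at least $\Delta\ge10\rho$. Let $e$ be the unit direction of $\sigma$, and identify $e^\perp$ with $R^d$ by an isometry fixed in advance. On the tube
$$T_\sigma=\{p+te+z:\ 0\le t\le|\sigma|,\ z\perp e,\ |z|\le\rho\}$$
define
$$\gamma_\sigma(p+te+z)=f_j(p)-9\Delta-st-\min\{t,2\rho\}+\max\{\rho u^\sigma(z/\rho),\,-t,\,t-|\sigma|\}.$$
This function is 3-Lipschitz. Finally, put
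$$\psi_\sigma(y)=\min_{w\in T_\sigma}\big(\gamma_\sigma(w)+L_{j+1}|y-w|\big),\qquad f_{j+1}=\min\Big\{f_j,\ \inf_{\sigma\text{ selected}}\psi_\sigma\Big\}.$$

Since $\gamma_\sigma\ge f_j(p)-\ell$, we have $\inf f_{j+1}\ge\inf f_j-\ell_j$, and $f_{j+1}$ is $L_{j+1}$-Lipschitz. In particular,
$$f_M\text{ is 4-Lipschitz},\qquad f_M(0)\le0,\qquad \inf f_M\ge-2. \tag{3.4}$$
Moreover, $T_\sigma\subseteq B(p,2\ell)$, and therefore
$$\psi_\sigma(y)-f_j(y)\ge|y-p|/M-9\ell. \tag{3.5}$$
So only finitely many segments matter near any given point.

The construction uses only the properties in Lemma 3.1(ii). It can therefore be carried out with truncations in place of the copies of $u$. The next proposition covers that case too.

**Proposition 3.2.** *Each $y\in R^n$ determines, independently of all random choices, at most $M$ of the copies of $u$ and a ball of radius $\lambda$ for each of them. The restrictions of these copies to these balls determine $f_M$ in a neighbourhood of $y$.*

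**Proof.** On $T_\sigma$ we have $\psi_\sigma=\gamma_\sigma$. Outside $T_\sigma$, the minimum defining $\psi_\sigma$ is attained on the boundary of the tube. On that boundary the last term of $\gamma_\sigma$ vanishes. So $\psi_\sigma$ does not depend on $u^\sigma$ outside $T_\sigma$.

By (3.3) and (3.5), the value of $f_{j+1}$ at a point is therefore determined by two data. The first is $f_j$ within distance $10M\ell_j$ of the point. The second is $u^\sigma(z/\rho_j)$, if the point is $p+te+z\in T_\sigma$.

Put $R_j=20M\ell_j=\lambda\rho_{j-1}$. Then $R_{j+1}+10M\ell_j\le R_j$. The ball $B(y,R_{j+1})$ meets the tube of at most one $\sigma\in\mathcal S_j$, selected or not. If it meets one, write $y=p+te+z$ and record the copy $u^\sigma$ with the ball $B(z/\rho_j,\lambda)$. This restriction, together with $f_j$ on $B(y,R_j)$, determines $f_{j+1}$ on $B(y,R_{j+1})$.

Finally, record $u^0$ with the ball of radius $\lambda$ about the $R^d$-component of $y$. It determines $f_1$ on $B(y,R_1)$. $\square$

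Let $Z_1$ be the set of points within $2\ell_1$ of the line $R\times\{\zeta^0\}$. Let $Z_{j+1}$ consist of $Z_j$ and the points within $2\ell_{j+1}$ of one of the segments $\sigma+\rho_j\zeta^\sigma$, $\sigma\in\mathcal S_j$.

**Proposition 3.3.** *If $1\le j\le M$, $y\notin Z_j$ and $0<r\le\ell_j$, then there is $y'\in B(y,r)$ with $f_j(y')\le f_j(y)-s_jr$.*

**Proof.** For $j=1$, use Lemma 3.1(iii). Assume the assertion for $j$, and keep the notation of the construction. Let $y\notin Z_{j+1}$ and $0<r\le\ell_{j+1}$. Note that $r\le\rho$.

By induction there is $y^*\in B(y,\ell)$ with $f_j(y^*)\le f_j(y)-s_j\ell$. Then $|y^*-y|\ge s_j\ell/4\ge2\Delta$. The segment provided by Lemma 3.2(ii) for $y,y^*$ is selected, and its function $\psi$ is at most $f_j(y)-\Delta$ at $y$. Hence
$$f_{j+1}(y)=\psi_\sigma(y)<f_j(y) \tag{3.6}$$
for some selected $\sigma=[p,p']$. It suffices to decrease $\psi_\sigma$ by $s_{j+1}r$.

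Let $w=p+te+z$ attain the minimum defining $\psi_\sigma(y)$. If $|y-w|\ge r$, move from $y$ a distance $r$ towards $w$. This decreases $\psi_\sigma$ by $L_{j+1}r$. From now on, assume $|y-w|<r$.

We claim that $t\le|\sigma|-2\rho$. Otherwise $|y-p'|\le4\rho$, and (3.3) gives
$$f_j(y)\le f_j(p)-s_j\ell+8\Delta+16\rho.$$
On the other hand, $s|\sigma|\le s_j\ell-24\Delta$, so
$$\psi_\sigma(y)\ge\gamma_\sigma(w)\ge f_j(p)-s_j\ell+15\Delta-3\rho.$$
As $\rho\le\Delta/10$, this contradicts (3.6).

We now find $w'\in T_\sigma\cap B(w,r)$ with $\gamma_\sigma(w')\le\gamma_\sigma(w)-s_{j+1}r$.

*Case 1* ($t\le\rho$). Take $w'=w+re$. The term $-\min\{t,2\rho\}$ decreases by $r$, and the other terms do not increase.

*Case 2* ($\rho<t\le|\sigma|-2\rho$). Put $\omega=\sqrt{s^2+\kappa^2}$. Since $s_j\le1/2$,
$$\omega^2\ge s_j^2+\kappa^2/2=s_{j+1}^2.$$
Increase $t$ by $rs/\omega$. Since $y\notin Z_{j+1}$, we have $|z-\rho\zeta^\sigma|\ge r$. By Lemma 3.1(iii), we can move $z$ by at most $r\kappa/\omega$, keeping $|z|\le\rho$, so that $\rho u^\sigma(z/\rho)$ decreases by at least $r\kappa^2/\omega$. At both the old and the new point, the maximum in $\gamma_\sigma$ equals its first entry. The total decrease is at least
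$$r(s^2+\kappa^2)/\omega=r\omega\ge s_{j+1}r.$$

In both cases $y'=y+w'-w$ satisfies
$$\psi_\sigma(y')\le\gamma_\sigma(w')+L_{j+1}|y-w|\le\psi_\sigma(y)-s_{j+1}r. \qquad\square$$

**Theorem 3.1** (Lower bound). *Let $n\ge7$. There is $c(n)>0$ such that the following holds for all large $m$. For every randomized algorithm using at most*
$$c(n)\,m^{(n-6)/4}(\log m)^{-n/2}$$
*evaluations, there is a 1-Lipschitz function $f$ on $R^n$, with $f(0)\le\inf f+1/2$, having this property: with probability at least $1/2$, the slope of $f$ is at least $1/8$ at every point within $2^{-m}$ of the output.*

*This remains true if an evaluation reveals the germ of $f$ at the chosen point.*

**Proof.** Take $H=\lceil(n-2)\log_2b\rceil$. By the definitions, $\ell_1$ and all the ratios $\ell_{j+1}/\ell_j$ are at least $b^{-H-C}$. Hence
$$\log_2(1/\ell_M)\le Cb^4(\log b)^2.$$
For large $m$ we can thus choose an even $b$ with
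$$c\,m^{1/4}(\log m)^{-1/2}\le b\le m^{1/4},\qquad \ell_M\ge2^{-m}.$$
Let $f=f_M/4$. By (3.4) it has the required normalization. By Proposition 3.3 its slope is at least $1/8$ outside $Z_M$.

Fix the seed of the algorithm. We may assume that it makes exactly $Q$ evaluations, and we regard its output as point number $Q+1$. For small $c(n)$ and large $m$,
$$Q\le N-2,\qquad (Q+1)\,M\cdot CHb^{2-n}\le1/2, \tag{3.7}$$
where $C$ is the constant of Proposition 3.1.

Let $f^{(q)}$ be constructed like $f$, with every copy of $u$ replaced by its truncation $u_q$. Consider an auxiliary run in which the $q$-th point $y_q$ is answered according to $f^{(q)}$. Then $y_q$ depends only on the vectors $\xi_1,\dots,\xi_{q-1}$ of the various copies.

Condition on these vectors. Apply Proposition 3.1, with $i=q-1$, to each of the at most $M$ copies and balls recorded for $y_q$ in Proposition 3.2. By (3.7), with probability at least $1/2$ its conclusion holds for all of them and for all $q\le Q+1$.

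On this event, $f=f^{(q)}$ near $y_q$ for every $q$. So the auxiliary run is the actual run on $f$. Moreover,
$$\operatorname{dist}(y_{Q+1},Z_M)>\ell_M.$$
Otherwise $y_{Q+1}$ would be within $3\ell_1\le\lambda$ of $R\times\{\zeta^0\}$, or within $3\ell_{j+1}\le\lambda\rho_j$ of a segment $\sigma+\rho_j\zeta^\sigma$ with $\sigma\in\mathcal S_j$. The end point of that copy would then lie in its recorded ball, which is excluded.

Averaging over the seed, we find a realization of $f$ with the asserted property. $\square$

For $\varepsilon<1/8$, a point of slope at least $1/8$ is not an $\varepsilon$-Ekeland point. This completes the proof of (1.1).

**Remark 3.1.** Theorem 2.1 approaches a point satisfying a global inequality. Theorem 3.1 already obstructs approaching a point of small slope, even with derivative information. In the range of (1.1), the local and global problems therefore have the same exponent, up to an additive constant. For deterministic algorithms, our results place the exponent only between $n/4-O(1)$ and $n/2+O(1)$.

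## 4. Some Consequences for Pareto Minima and Stationary Points

Let $Y$ be a normed space, $K\ne Y$ a closed convex cone and $k_0\in\operatorname{int}K$. We write $y\le_Ky'$ if $y'-y\in K$. Consider mappings $F:R^n\to2^Y$ with nonempty compact values, together with a given point $y_0\in F(0)$, such that

(F1) for all $x,x'\in R^n$ and $y\in F(x)$, there is $y'\in F(x')$ with $y'\le_Ky+|x-x'|k_0$;

(F2) $y+k_0\not\le_Ky_0$ for all $(x,y)\in\operatorname{gr}F$.

Every mapping that is Lipschitz for the Hausdorff distance satisfies (F1) after scaling. Condition (F2) says that $(0,y_0)$ is a $k_0$-minimizer in the sense of [12]. One evaluation now returns the set $F(x)$.

**Theorem 4.1** (Complexity of the EVP for Pareto minima). *Let $0<\varepsilon\le1$ and $m\ge2$. There is a randomized algorithm, using at most $C(n,\varepsilon)m^{(n+9)/4}\log m$ evaluations, with the following property. For all $F$ and $y_0$ as above, with probability at least $2/3$, its output is within $2^{-m}$ of a point $\bar x$ for which some $\bar y\in F(\bar x)$ satisfies*

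(i) *$\bar y+\frac\varepsilon2|\bar x|k_0\le_Ky_0$;*

(ii) *$y+\varepsilon|x-\bar x|k_0\not\le_K\bar y$ for all $(x,y)\in\operatorname{gr}F$ with $x\ne\bar x$.*

*The constant does not depend on $Y$ or $K$. If $K$ is pointed, $\bar y$ can be chosen so that* (ii) *holds for all $(x,y)\ne(\bar x,\bar y)$ in $\operatorname{gr}F$.*

*Conversely, let $n\ge7$, $\varepsilon<1/8$ and $m$ be large. Then $c(n)m^{(n-6)/4}(\log m)^{-n/2}$ evaluations are necessary, even for* (ii) *alone and for single-valued $F$.*

**Proof.** We use the scalarization of Gerth and Weidner [9],
$$\chi(y)=\min\{t:y\le_Ky_0+tk_0\}.$$
It is finite, continuous and $K$-monotone, and $\chi(y+tk_0)=\chi(y)+t$. Put $f(x)=\min\chi(F(x))$. By (F1), $f$ is 1-Lipschitz. By (F2), $f>-1$, while $f(0)\le0$. Hence
$$\varphi=\tfrac12\big(f+\tfrac\varepsilon2|\cdot|\big)\in\mathcal F_n.$$
Theorem 2.1 locates an $(\varepsilon/4)$-Ekeland point $\bar x$ of $\varphi$ with $\varphi(\bar x)\le\varphi(0)$. It satisfies
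$$f(\bar x)+\tfrac\varepsilon2|\bar x|\le0,\qquad f(x)+\varepsilon|x-\bar x|>f(\bar x)\quad(x\ne\bar x).$$
Any $\bar y\in F(\bar x)$ with $\chi(\bar y)=f(\bar x)$ then satisfies (i) and (ii). If $K$ is pointed, replace $\bar y$ by a minimal point of $F(\bar x)$ below it. Such a point exists because $F(\bar x)$ is compact and $K$ is closed.

For the converse, take $F(x)=\{f(x)k_0\}$ with $f$ as in Theorem 3.1, counting $y_0$ as one more evaluation. Conditions (F1) and (F2) hold. Since $k_0\notin-K$, assertion (ii) means that $\bar x$ is an $\varepsilon$-Ekeland point of $f$. $\square$

Conclusions (i) and (ii) are those of Theorems 3.3 and 3.5 of Khanh and Quy [12] for the Euclidean distance, except for the factor $1/2$ in (i). The following example shows that some gap between the two constants is unavoidable.

**Example 4.1.** Let $Y=R$, $K=R_+$, $k_0=1$ and $0<\varepsilon,\beta<1$. For $1/2\le|p|\le1$, put
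$$f_0(x)=\max\{-(1-\beta)\varepsilon|x|,\,-\varepsilon\},\qquad f_p(x)=\min\{f_0(x),\,|x-p|-\varepsilon|p|\}.$$
Require (i) with $\varepsilon$ in place of $\varepsilon/2$, together with (ii). For $f_0$, only $0$ satisfies (i). For $f_p$, only $0$ and $p$ satisfy (i), and $0$ violates (ii).

The two functions agree outside $B(p,\beta\varepsilon/(1-\varepsilon))$. For a uniformly random $p$, the probability that a fixed number of evaluations of $f_0$ meets this ball tends to zero with $\beta$. Hence no finite budget guarantees accuracy $1/8$ with probability $2/3$.

Our last consequence concerns the problem studied by Kornowski and Shamir [14].

**Corollary 4.1.** *Let $0<\varepsilon\le1$ and $m\ge2$. For $f\in\mathcal F_n$, a point within $2^{-m}$ of a point with a Clarke subgradient of norm at most $\varepsilon$ can be found, with probability at least $2/3$, from $C(n,\varepsilon)m^{(n+9)/4}\log m$ function values.*

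**Proof.** An $\varepsilon$-Ekeland point $\bar x$ minimizes $f+\varepsilon|\cdot-\bar x|$. By Clarke's sum rule, $0\in\partial f(\bar x)+B(0,\varepsilon)$. Now apply Theorem 2.1. $\square$

Thus this problem, whose cost is exponential in the dimension by [14], has a cost polynomial in the number of digits of accuracy when $n$ and $\varepsilon$ are fixed. We do not claim the lower bound of Theorem 3.1 for Clarke stationarity, which is weaker than having a small slope.
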